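\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\begin{center}
{\bf\Large The Exact Global Convergence Rate of the Improved LBFGS Method for Nonconvex Minimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Potential energy minimization in molecular modeling is a large nonconvex problem, and it is often treated by the limited-memory BFGS (LBFGS) method. Zhang, Hou, Wang, Wang and Zhang (2012) used an improved LBFGS method with the secant vector $y_k+\|g_k\|s_k$ and a Wolfe line search, and proved that $\liminf\|g_k\|=0$. This paper determines how fast that convergence is. If the objective is bounded below and has a Lipschitz gradient, then $\sum_k\min_{j\le k}\|g_j\|^4<\infty$, with a bound that is linear in the memory and independent of the dimension. Conversely, for every memory $m\ge5$, every nonincreasing sequence with summable fourth powers lies below the gradient norms of some run in dimension $m+1$. The worst-case iteration complexity is therefore $\Theta(\epsilon^{-4})$ for these memories, against $\Theta(\epsilon^{-2})$ for steepest descent. For $m=1$ the complexity is $O(\epsilon^{-7/2})$.
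\end{abstract}

\noindent{\bf Highlights:}
$\blacktriangleright$ An explicit global rate without convexity, second derivatives or bounded level sets.
$\blacktriangleright$ An exponent that does not grow with the memory.
$\blacktriangleright$ A matching converse for every memory $m\ge5$, every initial matrix and all Wolfe constants.

\section{Introduction}
The structure of a molecule is often computed by minimizing a potential energy, or a penalty for violated interatomic distances. Both approaches give a problem
\[
\min_{x\in\mathbb R^n}f(x)\tag{1.1}
\]
with many variables and a nonconvex objective. The LBFGS method \cite{nocedal,liu} suits such problems because it stores only a few vectors. Its classical theory, however, requires uniform convexity.

In their model of prion amyloid fibrils, Zhang et al.\ \cite{zhang} combined LBFGS with the modified secant vector of Li and Fukushima \cite{lf}. Write $g_k=\nabla f(x_k)$. Their main theorem states that
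\[
\liminf_{k\to\infty}\|g_k\|=0,\tag{1.2}
\]
and that the convergence is $R$-linear when the iterates tend to a point with a positive definite Hessian. The second statement is local. Neither statement bounds the number of iterations needed to reach $\|g_k\|\le\epsilon$ from a given starting point.

This paper replaces Eq.\ 1.2 by a rate and proves that the rate is exact. Section 2 describes the method and the earlier work. Section 3 presents the results, and Section 4 concludes. The formal theorems and their proofs are in the Supplementary Materials.

\section{Methods}
We write $z_k$ for the vector $y_k^*$ of \cite{zhang} and $m$ for the memory. As in the convergence proof there (its Eq.\ 5.1), the stored pairs are always applied to the same initial matrix.

\begin{algorithm}[The improved LBFGS method of \cite{zhang}]\rm\leavevmode
\begin{description}
\item[Step 0:] Fix $x_0$, a symmetric positive definite matrix $H_0$, an integer $m\ge1$ and $0<\sigma_1<\sigma_2<1$. Put $k=0$.
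\item[Step 1:] Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.
\item[Step 2:] Take any $\lambda_k>0$ for which $s_k=\lambda_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy
\begin{gather}
f(x_{k+1})\le f(x_k)+\sigma_1g_k^Ts_k,\tag{2.1}\\
g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k.\tag{2.2}
\end{gather}
\item[Step 3:] Put $y_k=g_{k+1}-g_k$, $\gamma_k=\|g_k\|$, $z_k=y_k+\gamma_ks_k$ and $V_k=I-z_ks_k^T/z_k^Ts_k$.
\item[Step 4:] Increase $k$ by one. With $\bar m=\min\{k,m\}$, $W_{i,k}=V_i\cdots V_{k-1}$ and $W_{k,k}=I$, put
\[
H_k=W_{k-\bar m,k}^TH_0W_{k-\bar m,k}+\sum_{i=k-\bar m}^{k-1}\frac{W_{i+1,k}^Ts_is_i^TW_{i+1,k}}{z_i^Ts_i},\tag{2.3}
\]
and return to Step 1.
\end{description}
\end{algorithm}

A {\it run} is any sequence generated in this way. Without the shift $\gamma_ks_k$ a run need not converge. Counterexamples were given by Powell \cite{powell84} and Dai \cite{dai}, and by Diao \cite{diao} for all Wolfe constants.

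Convergence of modified LBFGS methods is usually proved by bounding the eigenvalues of each $H_k$. Mannel \cite{mannel} obtained $\|g_k\|\to0$ in this way for a method with cautious updates. When his Lemma 4.1 is applied to Algorithm 1, it gives $\|H_k^{-1}\|=O(\epsilon^{-1})$ and $\|H_k\|=O(\epsilon^{-2m})$ as long as the gradient norms exceed $\epsilon$. Zoutendijk's inequality then gives $O(\epsilon^{-2m-3})$ iterations, which is $O(\epsilon^{-13})$ for $m=5$. The bound $O(\epsilon^{-2})$ is known for other algorithms, which discard pairs outside a fixed curvature range \cite{li} or regularize the step \cite{hmt}.

Sharp rates are available in neighboring settings. Ding et al.\ \cite{ding} proved that $k^{-1/2}$ is the sharp rate of the smallest gradient norm for full-memory BFGS on convex functions. Leconte and Orban \cite{lo} showed that trust-region methods with unbounded model Hessians can need more than $O(\epsilon^{-2})$ iterations. Their example prescribes the matrices, whereas here they must be produced by Eq.\ 2.3.

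Several ideas used below come from earlier work. The upper bound follows Powell's use of determinants and geometric means \cite{powell76}, with an extra estimate for the discarded pairs. Slow examples in which the iterates are chosen first and the function is interpolated afterwards appear in \cite{cgt}. Mascarenhas \cite{masc} used Whitney's extension theorem for a BFGS counterexample. Our first $m+1$ iterations use the relation between BFGS and conjugate gradients \cite{naz}, which also underlies the example in \cite{ding}.

\section{Results and Discussion}
\subsection{The Exact Rate}
Let $f$ be bounded below with a Lipschitz gradient. Theorem 1 shows that every run satisfies
\[
\sum_k\ \min_{j\le k}\|g_j\|^4\le Cm,\tag{3.1}
\]
with an explicit $C$ that is independent of $m$ and $n$. Hence $\min_{j\le k}\|g_j\|=o(k^{-1/4})$, and $O(m\epsilon^{-4})$ iterations suffice to reach $\|g_k\|\le\epsilon$.

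Theorem 2, the main part of the paper, is the converse. For $m\ge5$, $n\ge m+1$ and a nonincreasing positive sequence $\{\epsilon_k\}$, the two theorems give
\[
\text{some run on some such $f$ has $\|g_k\|\ge\epsilon_k$ for all $k$}
\iff\sum_k\epsilon_k^4<\infty.\tag{3.2}
\]
For example, a single function has a run with $\|g_k\|\ge(k+2)^{-1/4}(\log(k+2))^{-1/2}$ for every $k$.

The constants in Theorem 2 depend on the sequence only through a bound on $\sum\epsilon_k^4$. Take $\epsilon_k=2\epsilon$ for $k<\lfloor(2\epsilon)^{-4}\rfloor$ and $\epsilon_k=0$ afterwards. This shows that the worst-case complexity is $\Theta(\epsilon^{-4})$ when the Lipschitz constant and the initial gap are fixed and sufficiently large. The same holds within the class of $C^\infty$ functions with bounded level sets. I know of no earlier matching bounds for this method.

\subsection{The Slow Runs}
In the slow runs the gradient has size $\tau^2$, but it changes by only $O(\tau^3)$ per iteration. Twice in every $m+1$ iterations, the change is almost parallel to the gradient itself. Such a pair makes the method assign curvature of order $\tau^{-2}$ to the gradient direction, and the memory always contains one of these pairs. The steps then have length of order $\tau^3$, and the cosine of their angle with $-g_k$ is also of order $\tau^3$. Each iteration lowers $f$ by an amount of order $\tau^8$, that is, of order $\|g_k\|^4$.

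\subsection{Scope of the Results}
Some restriction on the memory is necessary in Eq.\ 3.2, because Theorem 3 gives the better bound $O(\epsilon^{-7/2})$ for $m=1$. The minimum in Eq.\ 3.1 is also necessary, because Theorem 4 gives runs with $\limsup\|g_k\|=1$.

The lower bound uses the freedom in Step 2 to take any step satisfying Eqs.\ 2.1 and 2.2. It makes no claim about a particular line search routine, the strong Wolfe conditions, or an initial matrix that is rescaled at each iteration. It controls the Lipschitz constant of the gradient, but not that of the Hessian. The local $R$-linear statement of \cite{zhang} is not changed here.

\section{Conclusion}
The shift $\|g_k\|s_k$ gives LBFGS the global rate $o(k^{-1/4})$ on nonconvex problems for every memory. For $m\ge5$ no better rate holds, so in the worst case the method is polynomially slower than steepest descent. The exact exponents for $m\le4$, and the exact exponent under a uniform Lipschitz bound on the Hessian, are not determined in this paper.

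\section*{Supplementary Materials}
\subsection*{Mathematical Assumptions (B1)--(B2)}

(B1) $f$ is differentiable and $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

\noindent(B2) $f(x_0)-\inf f\le\Delta<\infty$.

\medskip
Both follow from Assumptions (A1)--(A4) of \cite{zhang}.

\subsection*{Mathematical Proof of the Convergence Rate}
Let $h_-$ and $h_+$ be the smallest and largest eigenvalues of $H_0$. Put
\[
\delta_k=-g_k^Ts_k,\qquad q_k=g_k^TH_kg_k,\qquad
\phi_k=1+\frac{z_k^TH_0z_k}{z_k^Ts_k},\qquad\mu_k=\min_{j\le k}\|g_j\|.
\]
Eqs.\ 2.1 and 2.2 give
\[
\sum_k\delta_k\le\frac{\Delta}{\sigma_1},\qquad
z_k^Ts_k\ge(1-\sigma_2)\delta_k+\gamma_k\|s_k\|^2.\tag{5.1}
\]
By induction, every $H_k$ is positive definite and every $\delta_k$ is positive. The standard inverse form of Eq.\ 2.3 is $B_k:=H_k^{-1}=U_{k-1}\circ\dots\circ U_{k-\bar m}(B_0)$, where
\[
U_j(B)=B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\frac{z_jz_j^T}{z_j^Ts_j},\qquad
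\det U_j(B)=\frac{z_j^Ts_j}{s_j^TBs_j}\det B.\tag{5.2}
\]

\begin{theorem}
Let (B1) and (B2) hold, and put $G=\sqrt{2L\Delta}$ and $K=G+h_+(L^2+2G^2)$. Every run of Algorithm 1 satisfies
\[
\sum_k\ \min_{j\le k}\|g_j\|^4\le\frac{3mK^2\Delta}{\sigma_1(1-\sigma_2)h_-}.
\]
\end{theorem}

\noindent{\it Proof.} Since $f(x_k-g_k/L)\le f(x_k)-\gamma_k^2/(2L)$, we have $\gamma_k\le G$. Also $\|z_k\|^2\le L^2\|s_k\|^2+2\gamma_kz_k^Ts_k$, so Eq.\ 5.1 gives $\phi_k\le K/\gamma_k$. Dropping the negative terms in Eq.\ 5.2, we get
\[
B_k\preceq\Big(1+\sum_{j=k-\bar m}^{k-1}(\phi_j-1)\Big)B_0\preceq\frac{mK}{\mu_k}B_0.
\]
Hence
\[
\phi_k\le\frac K{\mu_k},\qquad q_k\ge\frac{h_-\mu_k^3}{mK}.\tag{5.3}
\]

We next estimate the effect of discarding a pair. The identity
\[
x^TU_j(B)x=\min_{t\in\mathbb R}(x-ts_j)^TB(x-ts_j)+\frac{(z_j^Tx)^2}{z_j^Ts_j}
\]
shows that $B\succeq B'\succ0$ implies $U_j(B)\succeq U_j(B')$. For such matrices Eq.\ 5.2 also gives
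\[
\frac{\det U_j(B)}{\det U_j(B')}\le\frac{\det B}{\det B'}.
\]
Both properties pass to compositions of the maps $U_j$.

Let $\Phi(i,k)=\det\big(U_{k-1}\circ\dots\circ U_i(B_0)\big)$, with $\Phi(k,k)=\det B_0$. The matrix $B_0+z_iz_i^T/z_i^Ts_i$ dominates both $B_0$ and $U_i(B_0)$, and its determinant is $\phi_i\det B_0$. Applying $U_{i+1},\dots,U_{k-1}$ to these three matrices gives
\[
\Phi(i,k)\le\phi_i\,\Phi(i+1,k)\qquad(i<k).
\]
With $\phi_j=1$ for $j<0$, it follows that
\[
\frac{z_k^Ts_k}{s_k^TB_ks_k}=\frac{\det U_k(B_k)}{\det B_k}\le\phi_{k-m}\frac{\det B_{k+1}}{\det B_k},
\qquad
\frac{\det B_N}{\det B_0}\le\prod_{j=N-m}^{N-1}\phi_j.
\]
Multiplying over $k<N$ and using $s_k^TB_ks_k=\delta_k^2/q_k$, we obtain
\[
\prod_{k<N}\frac{q_k\,z_k^Ts_k}{\phi_k\delta_k^2}\le1.\tag{5.4}
\]
By Eqs.\ 5.1, 5.3 and 5.4,
\[
(\delta_0\cdots\delta_{N-1})^{1/N}\ge\frac{(1-\sigma_2)h_-}{mK^2}\,\mu_{N-1}^4.
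\]
Carleman's inequality \cite[Theorem 334]{hlp} states that $\sum_{N\ge1}(\delta_0\cdots\delta_{N-1})^{1/N}\le\mathrm e\sum_k\delta_k$ for nonnegative $\delta_k$. Summing over $N$ and using Eq.\ 5.1 proves the theorem. If the run stops, its last term is zero and the same argument applies. \hfill$\blacksquare$

\subsection*{Mathematical Proof that the Rate Is Exact}

\begin{theorem}
Fix $m\ge5$, $n\ge m+1$, $H_0\succ0$, $0<\sigma_1<\sigma_2<1$ and $S>0$. There are constants $L$ and $\Delta$ with the following property. For every nonincreasing sequence $\epsilon_k\ge0$ with $\sum_k\epsilon_k^4\le S^4$, there are a function satisfying (B1) and (B2) and an infinite run of Algorithm 1 on it with
\[
\|g_k\|\ge\epsilon_k\qquad\text{for all }k\ge0.
\]
For each $N$, the first $N$ iterations of this run also occur on a $C^\infty$ function that has bounded level sets and satisfies (B1) and (B2).
\end{theorem}

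\noindent{\it Proof.} We may assume $n=m+1$. For larger $n$, work in the span of $m+1$ orthonormal eigenvectors of $H_0$ and add half the squared distance from this subspace to $f$.

We construct the vectors $s_k$ and $g_k$ first, and the function last. The parameters are chosen in this order: a small $\tau_0>0$ depending only on $n$, an invertible matrix $M$, large constants $C_1$ and $C_2$, and a small $\eta>0$. Put $\theta_i=C_2^i\eta$ and $\theta=\theta_m$.

Constants in $O_n(\cdot)$ and $\asymp_n$ depend only on $n$. Constants in $O(\cdot)$ and $\asymp$ may also depend on $H_0,\tau_0,M,C_1$. They do not depend on $C_2$, $\eta$, the iteration, or $\{\epsilon_k\}$. We write $A\approx A'$ for $A-A'=O_n(\tau_0)$. Since $\eta$ is chosen last, we may assume that $\theta\le1$ and that every error $O(\theta)$ below is at most $\tau_0$.

\medskip\noindent{\it Part 1: a periodic pattern.}
Let $e_0,\dots,e_m$ be the standard basis, $J=\{1,\dots,m\}\setminus\{3\}$ and $\mathbf1=\sum_{r\in J}e_r$. Call an index {\it special} if it is congruent to $0$ or $3$ modulo $n$, and {\it ordinary} otherwise. Put $c_1=c_2=1$, $c_4=c_5=-1$, and $c_r=0$ for $r>5$.

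Start from $\bar g_0=e_0-e_3+\sum_{r\in J}(-1)^re_r$. For special $k$ put $\bar g_{k+1}=\bar g_k$. For ordinary $k$ with residue $r$ put
\[
\bar z_k=c_re_3-2(e_r^T\bar g_k)e_r,\qquad\bar g_{k+1}=\bar g_k+\bar z_k.
\]
An ordinary step thus reverses the sign of coordinate $r$, and $\{\bar g_k\}$ has period $2n$. At a special index $a$ we have $\bar g_a=e_0+u_ae_3+\xi_a$. Here $\xi_a$ is supported on $J$ with entries $\pm1$, and $u_a=-1$ for residue $0$, while $u_a=1$ for residue $3$. For special $a$ put
\[
\bar z_a=e_0+v_ae_3,\qquad|v_a+u_a|\le\tfrac12.
\]
The numbers $v_a$ will be chosen in Parts 4 and 6. The estimates of Parts 3 and 5 are uniform in them.

If $b<a$ are consecutive special indices, then $1\le|v_a-v_b|\le3$. So any $n$ consecutive vectors $\bar z_j$ form a matrix with inverse $O_n(1)$. For $k\ge n$, define $\bar\nu_k$ and $\bar\nu_k'$ to be orthogonal to $\bar z_{k-m},\dots,\bar z_{k-1}$, with $\bar\nu_k^T\bar z_k=1$ and $(\bar\nu_k')^T\bar z_{k-n}=1$. For ordinary $k$ with residue $r$,
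\[
\bar\nu_k=-\bar\nu_k'=-\tfrac12(e_r^T\bar g_k)e_r,\qquad\bar\nu_k^T\bar g_k=-\tfrac12.\tag{5.5}
\]

Let $a\ge n$ be special, and let $b$ be the preceding special index. Each $r\in J$ is the residue of exactly one $j(r)\in[a-m,a-1]$, and $\bar z_{j(r)}=c_re_3+2\xi_{a,r}e_r$. Since $\xi_{a,1}=-\xi_{a,2}$ and $\xi_{a,4}=-\xi_{a,5}$,
\[
\sum_{r\in J}\bar z_{j(r)}=2\xi_a,\qquad\sum_{r\in J}\xi_{a,r}\bar z_{j(r)}=2\cdot\mathbf1.\tag{5.6}
\]
Thus $\bar\nu_a$ and $\bar\nu_a'$ are orthogonal to $\xi_a$ and to $e_0+v_be_3$. This gives
\[
|e_3^T\bar\nu_a|\ge\frac13,\qquad
(\bar\nu_a')^T\bar z_a=\frac{v_a-v_b}{v_{a-n}-v_b}\in\Big[\frac13,3\Big],\qquad
(\bar\nu_a')^T\bar g_a=\frac{u_a-v_b}{v_{a-n}-v_b}.\tag{5.7}
\]

\medskip\noindent{\it Part 2: the steps and gradients.}
With $S/0=\infty$, put
\[
\rho_0=1,\qquad\rho_{k+1}=\min\{\rho_k+\eta,\ (S/\epsilon_{k+1})^{1/2}\},\qquad\tau_k=\tau_0/\rho_k.
\]
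Then $\rho_k\le(S/\epsilon_k)^{1/2}$ and $0\le\rho_{k+1}-\rho_k\le\eta$. If $\rho_j=(S/\epsilon_j)^{1/2}$ for some $j\in(k/2,k]$, then $\rho_k\ge(S/\epsilon_{\lfloor k/2\rfloor})^{1/2}$. Otherwise $\rho_k\ge\eta k/2$. Therefore
\[
\frac{\tau_i}{\tau_j}=1+O(\eta\tau_j)\quad(|i-j|\le2n),\qquad
\sum_k\tau_k^8\le3+\sum_{k\ge1}\Big(\frac2{\eta k}\Big)^8.\tag{5.8}
\]

Let $E$ be the orthogonal complement of $\{e_0,e_3,\mathbf1\}$. Define the symmetric matrix $\Lambda_\tau$ by
\[
\Lambda_\tau e_0=\tau^{-1}e_0,\qquad\Lambda_\tau e_3=\tau e_3,\qquad
\Lambda_\tau\mathbf1=\tau^2\mathbf1,\qquad\Lambda_\tau|_E=I.
\]
Put $P_k=\tau_k^3M\Lambda_{\tau_k}$, $R=16n+1$, $x_0=0$ and $g_0=P_0\bar g_0$. Given $g_k$ and $H_k$, let $s_k$ be the positive multiple of $d_k=-H_kg_k$ with
\[
\|M^Ts_k\|=\eta\,\tau_k^3R^{\,k\bmod2n}.\tag{5.9}
\]
Put $x_{k+1}=x_k+s_k$ and
\[
g_{k+1}=\begin{cases}
P_{k+1}\bar g_{k+1},&k\text{ ordinary},\\
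g_k+\tau_kP_k\bar z_k-\gamma_ks_k,&k\text{ special}.
\end{cases}\tag{5.10}
\]
Define $z_k$ and $H_{k+1}$ as in Algorithm 1. This is legitimate as long as $z_k^Ts_k>0$, which we prove below.

\medskip\noindent{\it Part 3: scaled variables.}
Put $(w_j,\omega_j)=(\tau_j,1)$ for special $j$, and $(w_j,\omega_j)=(1,\tau_j)$ for ordinary $j$. Choose a reference index $i$ and write $\tau=\tau_i$, $\Lambda=\Lambda_\tau$, $P=P_i$. For $|j-i|\le n$ put
\[
\tilde g_j=P^{-1}g_j,\qquad\tilde z_j=\frac{P^{-1}z_j}{w_j},\qquad
\tilde s_j=\frac{w_jP^Ts_j}{z_j^Ts_j}.
\]
Then $\tilde s_j^T\tilde z_j=1$ and $\tilde V_j:=P^{-1}V_jP=I-\tilde z_j\tilde s_j^T$. Products of the $\tilde V_j$ are denoted by $\tilde W$, indexed as in Eq.\ 2.3. The numbers $\tilde s_k^T\tilde z_j$ do not depend on the reference index. By Eq.\ 5.8, $P^{-1}P_j=I+O(\eta\tau)$, so passing to a nearby reference index changes norms by at most a factor $2$.

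Eqs.\ 5.9 and 5.10 give $s_j=O(\eta\tau^3)$ and $\gamma_j=O(\tau^2)$. Hence
\[
P^{-1}\gamma_js_j=\Lambda^{-1}O(\eta\tau^2)=O(\eta)\mathbf1+O(\eta\tau).
\]
It follows from Eq.\ 5.10 that
\[
\begin{gathered}
\tilde g_j=\bar g_j+O_n(\tau)+O(\eta)\mathbf1,\qquad
\tilde z_j=\bar z_j+O_n(\tau)+O(\eta)\mathbf1,\\
\tilde z_j=\bar z_j+O(\eta\tau)\quad\text{for special }j.
\end{gathered}\tag{5.11}
\]
In particular, any $n$ consecutive $\tilde z_j$ form a basis, whose dual basis is within $O_n(\tau_0)$ of the dual basis of the $\bar z_j$. For ordinary $j$ we have $e_0^T\tilde z_j=O_n(\tau)$. So $w_j\Lambda\tilde z_j=O(1)$ for every $j$. Together with $e_0^T\tilde g_j\ge1/2$, this gives
\[
\|y_j\|=O(\tau_j^3),\qquad\|g_j\|\ge\frac{\tau_j^2}{2\|M^{-1}\|}.\tag{5.12}
\]

We shall prove the following statements for every $k$. In (a) and (c) the reference index is $k$.
\begin{itemize}
\item[(a)] Eq.\ 2.2 holds, $0<z_k^Ts_k\le C_1\eta\tau_k^8$, and $\|\tilde s_k\|\le C_1$.
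\item[(b)] $|\tilde s_k^T\tilde z_j|\le\theta_{k-j}\,\omega_j$ for $\max\{0,k-m\}\le j<k$.
\item[(c)] If $k\ge n$ is special, then $\beta_k:=-\tau_k^{-1}e_0^T\tilde W_{k-m,k}\tilde g_k\in[\frac1{20},\frac1{10}]$.
\end{itemize}

\medskip\noindent{\it Part 4: the first $n$ iterations.}
Use the reference index $0$, and mark limits as $\eta\to0$ by a circle. If $k-1$ is special, then $\tilde g_k^\circ=\bar g_k+\tau_0\bar z_{k-1}$ and $\tilde z_k^\circ=\bar z_k-\tau_0\bar z_{k-1}$. Otherwise $\tilde g_k^\circ=\bar g_k$ and $\tilde z_k^\circ=\bar z_k$. These vectors do not depend on $M$.

Take $v_0=1$. Let $\nu$ be orthogonal to $\tilde z_1^\circ,\dots,\tilde z_m^\circ$, with $\nu^T\bar z_0=1$. Then $\nu^T\bar z_1=\tau_0$ and $\nu^T\bar z_j=0$ for $2\le j\le m$. By Eq.\ 5.6,
\[
\nu^T\bar g_n=-\frac{1+v_3}{1-v_3}+\frac{\tau_0}2.
\]
Choose $v_3=-1+O_n(\tau_0)$ so that this equals $-\tau_0/15$.

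The vectors $\tilde z_0^\circ,\dots,\tilde z_{m-1}^\circ$ span $e_m^\perp$, and $e_m^T\tilde g_m^\circ=\pm1$. Thus $\tilde g_0^\circ,\dots,\tilde g_m^\circ$ are linearly independent. We can therefore choose $M$ so that the vectors $g_k^\circ=P_0\tilde g_k^\circ$, $0\le k\le m$, are $H_0$-orthogonal with a common value $c=(g_k^\circ)^TH_0g_k^\circ$. Multiplying $M$ by a scalar, we also arrange that $2S\|M^{-1}\|\le\tau_0^2$. Eq.\ 5.12 then gives
\[
\|g_k\|\ge S/\rho_k^2\ge\epsilon_k
\]
for every $k$ reached by the construction.

Write $V_j=I-z_jd_j^T/z_j^Td_j$ and $s_js_j^T/z_j^Ts_j=\lambda_jd_jd_j^T/z_j^Td_j$. In this form the first $n$ iterations depend smoothly on $(\eta,\tau_1,\dots,\tau_n)$ near $(0,\tau_0,\dots,\tau_0)$, provided that the limiting denominators are nonzero. They then differ from their limits by $O(\eta)$, and the sum in Eq.\ 2.3 vanishes in the limit. We claim that
\[
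d_k^\circ=-H_0(g_0^\circ+\dots+g_k^\circ)\qquad(0\le k\le m).
\]
This is clear for $k=0$. Suppose it holds for all $j<k$. Then $(z_j^\circ)^Td_j^\circ=c$ and $V_j^\circ g_k^\circ=g_k^\circ$ for $j<k$. The matrix $(V_j^\circ)^T$ fixes $H_0g_k^\circ$ for $j<k-1$, and maps it to $H_0g_k^\circ-d_{k-1}^\circ$ for $j=k-1$. Eq.\ 2.3 now proves the claim.

Consequently $(z_j^\circ)^Td_k^\circ=0$ for $j<k\le m$, and $(g_k^\circ)^Td_k^\circ=-c$. For $k<m$ we have $(g_{k+1}^\circ)^Td_k^\circ=0$. For $k=m$, the vector $P_0^Td_m^\circ$ is parallel to $e_m$, and step $m$ reverses coordinate $m$. So $(g_{m+1}^\circ)^Td_m^\circ=c$. Hence (a) and (b) hold for $k\le m$ when $C_1,C_2$ are large and $\eta$ is small.

The same orthogonality relations show that $\tilde W_{1,n}^\circ$ fixes $\bar z_0$ and annihilates $\tilde z_1^\circ,\dots,\tilde z_m^\circ$. Thus $\tilde W_{1,n}^\circ=\bar z_0\nu^T$ and $\beta_n=1/15+O(\eta)$. This is (c) for $k=n$.

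\medskip\noindent{\it Part 5: the induction step.}
Let $k\ge n$, and let $a\le k$ be the last special index, so that $a\ge n$. Use $a$ as the reference index. Assume (a) and (b) for all indices below $k$, and assume (c) at $a$. We prove (a) and (b) at $k$.

All the $\tilde V_i$ involved are $O(1)$, and $\tilde V_j\tilde z_j=0$. By (b), $\tilde V_i\tilde z_j=\tilde z_j+O(\theta_{i-j}\omega_j)$ when $j<i\le j+m$ and $i<k$. For $l\in\{a,k\}$, $l-m\le i\le l$ and $l-n\le j<l$, it follows that
\[
\tilde W_{i,l}\tilde z_j=\begin{cases}
O(\theta_{l-1-j}\,\omega_j),&i\le j,\\
\tilde z_j+O(\theta_{l-1-j}\,\omega_j),&i>j.
\end{cases}\tag{5.13}
\]
With $\Gamma=M^TH_0M$ and $X_l=\Lambda\tilde W_{l-m,l}$, Eq.\ 2.3 becomes
\[
\tau^{-6}P^TH_lP=X_l^T\Gamma X_l+T_l,\qquad
T_l=\sum_{i=l-m}^{l-1}\frac{z_i^Ts_i}{\tau^6w_i^2}\,\tilde W_{i+1,l}^T\tilde s_i\tilde s_i^T\tilde W_{i+1,l}.
\]
By (a), the $i$th coefficient in $T_l$ is $O(\eta\omega_i^2)$, so $T_l=O(\eta)$. Moreover $T_l\tilde z_j=O(\eta\omega_j)$ for $l-m\le j<l$. For the term $i=j$ this follows from the coefficient. For $i<j$ it follows from Eq.\ 5.13, and for $i>j$ from Eq.\ 5.13 and (b).

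Call a vector $p$ {\it $l$-conjugate} if
\[
p=O(1)\quad\text{and}\quad p^T\tilde z_j=O(\theta_{l-1-j}\,\omega_j)\quad(l-m\le j<l).
\]
Since $\theta_0=\eta$, the preceding estimates give two rules.
\begin{itemize}
\item[(i)] If $p=O(1)$, then $\tilde W_{l-m,l}^Tp$ and $T_lp$ are $l$-conjugate.
\item[(ii)] If $p$ is $a$-conjugate, then $\tilde W_{a,k}^Tp$ is $k$-conjugate.
\end{itemize}
For (ii), use the first line of Eq.\ 5.13 when $j\ge a$ and the second line when $j<a$.

Put $D_l=w_l(X_l^T\Gamma X_l+T_l)\tilde g_l$, which is a negative multiple of $P^Ts_l$. We claim that
\[
D_k\text{ is $k$-conjugate},\qquad-D_k^T\tilde z_k\asymp1,\qquad
\frac{\delta_k}{z_k^Ts_k}=-\frac{D_k^T\tilde g_k}{w_kD_k^T\tilde z_k}\le\frac23.\tag{5.14}
\]

{\it The special index $a$.} Put $\psi=\tilde W_{a-m,a}^Te_0$. Let $\nu'$ be the vector dual to $\tilde z_{a-n}$ in the basis $\tilde z_{a-n},\dots,\tilde z_{a-1}$. Eq.\ 5.13 and the last line of Eq.\ 5.11 give
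\[
\tilde W_{a-m,a}=\bar z_{a-n}(\nu')^T+O(\theta),\qquad
\psi=\nu'+O(\theta)\approx\bar\nu_a'.\tag{5.15}
\]
This formula uses only (a) and (b) at indices below $a$.

Put $\zeta=\tau\Lambda\bar z_{a-n}=e_0+\tau^2v_{a-n}e_3$ and $\Lambda'=\Lambda(I-\bar z_{a-n}e_0^T)$. The range of $I-\bar z_{a-n}e_0^T$ lies in $e_0^\perp$, so $\Lambda'=O(1)$. Also $\Lambda'\bar z_{a-n}=0$. Hence
\[
X_a=\tau^{-1}\zeta\psi^T+Q,\qquad Q=\Lambda'\tilde W_{a-m,a}=O(\theta).
\]
By (c), $\psi^T\tilde g_a=-\tau\beta_a$, so $X_a\tilde g_a=-\beta_a\zeta+O(\theta)$. Therefore
\[
D_a=\kappa\psi+\tau p,\tag{5.16}
\]
where
\[
\kappa=\zeta^T\Gamma X_a\tilde g_a=-\beta_a\zeta^T\Gamma\zeta+O(\theta),\qquad
p=Q^T\Gamma X_a\tilde g_a+T_a\tilde g_a=O(\theta).
\]
We have $-\kappa\asymp1$, and both $\psi$ and $p$ are $a$-conjugate by (i). Furthermore,
\[
D_a^T\tilde z_a=\kappa\big(\psi^T\tilde z_a+O(\theta)\big),\qquad
D_a^T\tilde g_a=-\kappa\tau\big(\beta_a+O(\theta)\big).
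\]
Eqs.\ 5.7 and 5.15 give $1/4\le\psi^T\tilde z_a\le4$. Since $\beta_a\le1/10$ and $w_a=\tau$, Eq.\ 5.14 holds when $k=a$.

{\it An ordinary index $k>a$.} We must control the factor $\tau^{-1}$ in $X_k$. Since $D_a$ is parallel to $\tilde s_a$, we have $\tilde V_a^TD_a=0$. Eq.\ 5.16 then gives
\[
\tilde W_{a-m,k}^Te_0=\tilde W_{a,k}^T\psi=-\tau\kappa^{-1}\tilde W_{a,k}^Tp.
\]
The indices $a-m,\dots,k-m-1$ are congruent to $a+1,\dots,k$, so they are ordinary. For each such index $j$ we have $\tilde V_j^Te_0=e_0+O(\tau)$. Thus $e_0=\tilde W_{a-m,k-m}^Te_0+\tau p'$ with $p'=O(1)$, and
\[
\tau^{-1}\tilde W_{k-m,k}^Te_0=-\kappa^{-1}\tilde W_{a,k}^Tp+\tilde W_{k-m,k}^Tp'.
\]
This vector is $k$-conjugate by (i) and (ii). Since $\Lambda-\tau^{-1}e_0e_0^T=O(1)$, every column of $X_k^T$ is $k$-conjugate. In particular $X_k=O(1)$, and $D_k$ is $k$-conjugate.

Expand $\tilde g_k$ in the basis $\tilde z_{k-n},\dots,\tilde z_{k-1}$. By Eq.\ 5.5, the coefficient of $\tilde z_{k-n}$ is $\approx1/2$. So Eq.\ 5.13 gives $\tilde W_{k-m,k}\tilde g_k\approx\bar z_{k-n}/2$. The projection of $\bar z_{k-n}/2$ on $E$ has norm $(1-1/|J|)^{1/2}\ge\sqrt3/2$. Hence $\|X_k\tilde g_k\|\ge1/2$ and $D_k^T\tilde g_k\asymp1$.

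Now expand $\tilde g_k$ in the basis $\tilde z_{k-m},\dots,\tilde z_k$. The coefficient $\alpha$ of $\tilde z_k$ satisfies $\alpha\approx-1/2$, and $D_k^T\tilde g_k=\alpha D_k^T\tilde z_k+O(\theta)$. This proves Eq.\ 5.14 for ordinary $k$.

{\it Proof of (a) and (b).} By Eq.\ 5.14, $z_k^Ts_k>0$, and $\tilde s_k=D_k/D_k^T\tilde z_k$ satisfies
\[
|\tilde s_k^T\tilde z_j|\le C\theta_{k-1-j}\,\omega_j\qquad(k-m\le j<k),
\]
where $C$ is independent of $C_2$, $\eta$ and $k$. Taking $C_2\ge C$ proves (b). Together with $\tilde s_k^T\tilde z_k=1$, this gives
\[
\tilde s_k\approx\bar\nu_k,\qquad\|\tilde s_k\|=O_n(1).\tag{5.17}
\]

For ordinary $k$ we have $|\mathbf1^T\tilde s_k|\ge1/4$, so $\|\Lambda^{-1}\tilde s_k\|\asymp_n\tau^{-2}$. For $k=a$, Eqs.\ 5.6 and 5.11 give
\[
\sum_{r\in J}\xi_{a,r}\tilde z_{j(r)}=(2+O(\eta))\mathbf1+O_n(\tau).
\]
The indices $j(r)$ are ordinary, so (b) yields $\mathbf1^T\tilde s_a=O_n(\tau)$. Also $|e_3^T\tilde s_a|\ge1/4$ by Eq.\ 5.7. Thus $\|\Lambda^{-1}\tilde s_a\|\asymp_n\tau^{-1}$.

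In both cases $\|\Lambda^{-1}\tilde s_k\|\asymp_nw_k\tau^{-2}$. By definition $\Lambda^{-1}\tilde s_k=w_k\tau^3M^Ts_k/z_k^Ts_k$, so Eq.\ 5.9 gives
\[
z_k^Ts_k\asymp_n\eta\tau_k^8.\tag{5.18}
\]
The constants in Eqs.\ 5.17 and 5.18 depend only on $n$, so $C_1$ can be fixed in advance to give the bounds in (a). Finally, for small $\eta$,
\[
g_{k+1}^Ts_k=z_k^Ts_k-\delta_k-\gamma_k\|s_k\|^2\ge\tfrac13z_k^Ts_k-O(\eta^2\tau_k^8)>0.
\]
This gives Eq.\ 2.2 and completes the proof of (a).

\medskip\noindent{\it Part 6: the choice of $v_b$.}
Let $b\ge n$ be special, and let $a$ be the next special index. Suppose (a) and (b) hold below $b$, and (c) holds at $b$. None of these statements involves $v_b$. For every $v_b$ in its range $[u_a-\frac12,u_a+\frac12]$, Part 5 proves (a) and (b) at $b,\dots,a-1$. So $\beta_a$ is a well-defined continuous function of $v_b$ on this interval. By Eqs.\ 5.15 and 5.7,
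\[
-\tau_a\beta_a\approx\frac{u_a-v_b}{v_{a-n}-v_b}.
\]
At the two endpoints the right side has opposite signs and absolute value at least $1/6$. By the intermediate value theorem, some $v_b$ gives $\beta_a=1/15$. This is (c) at $a$. Starting from Part 4, we obtain (a), (b) and (c) for all $k$.

\medskip\noindent{\it Part 7: the function.}
All parameters are now fixed. Let $C$ denote constants that may depend on them and on $\sigma_2$, but not on $\{\epsilon_k\}$. We first show that
\[
\sum_{l=i}^{j-1}\|s_l\|\le C\|x_j-x_i\|\qquad(i<j).\tag{5.19}
\]
Put $t_l=\|M^Ts_l\|$, and call $l$ {\it long} if $l\equiv-1\pmod{2n}$. By Eq.\ 5.8, $\tau_l^3$ changes by at most a factor $2$ within $2n$ iterations.

If $[i,j-1]$ contains no long index, the exponent in Eq.\ 5.9 increases along this interval. Then $\sum_{l=i}^{j-2}t_l\le2t_{j-1}/(R-1)$, and Eq.\ 5.19 follows.

All long indices are ordinary and have the same $\bar\nu_l\in\{\pm e_m/2\}$. The vector $M^Ts_l$ is a positive multiple of $\Lambda^{-1}\tilde s_l$. Moreover $\|\Lambda^{-1}\|=\tau^{-2}$ and $\Lambda^{-1}\mathbf1=\tau^{-2}\mathbf1$. By Eq.\ 5.17, one fixed choice of $u=\pm\mathbf1/\|\mathbf1\|$ satisfies $u^TM^Ts_l\ge t_l/(2n)$ for every long $l$.

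The other indices at distance less than $2n$ from a long $l$ have total length at most $4t_l/(R-1)=t_l/(4n)$. If $[i,j-1]$ contains a long index, each of its indices is this close to a long index in it. Hence
\[
u^TM^T(x_j-x_i)\ge\frac1{4n}\sum_{\substack{i\le l<j\\ l\text{ long}}}t_l\ge\frac1{8n}\sum_{l=i}^{j-1}t_l.
\]
This proves Eq.\ 5.19. In particular, the points $x_k$ are distinct.

Put $f_k=\sum_{l\ge k}\delta_l$. By (a) we have $\delta_l\le z_l^Ts_l/(1-\sigma_2)\le C\tau_l^8$, so Eq.\ 5.8 gives $f_k\le C$. Also $\|g_k\|\le C$, and $\|y_l\|\le C\|s_l\|$ by Eqs.\ 5.9 and 5.12. For $i<j$ and $g\in\{g_i,g_j\}$, Eq.\ 5.19 now gives
\begin{gather*}
\|g_j-g_i\|\le C\|x_j-x_i\|,\\
|f_j-f_i-g^T(x_j-x_i)|=\Big|\sum_{l=i}^{j-1}(g_l-g)^Ts_l\Big|\le C\|x_j-x_i\|^2.
\end{gather*}
The data and these inequalities extend by continuity to the closure of $\{x_k\}$.

We use Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{stein}. Suppose values and gradients are prescribed on a closed subset of $\mathbb R^n$, are bounded by $C$, and satisfy the two inequalities above for all pairs of points. Then they are attained by a function $f\in C^1(\mathbb R^n)$ for which $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are $O_n(C)$.

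This $f$ satisfies (B1) and (B2) with constants independent of $\{\epsilon_k\}$. Since $f_{k+1}=f_k+g_k^Ts_k$, Eq.\ 2.1 holds, and Eq.\ 2.2 holds by (a). So $\{x_k\}$ is a run of Algorithm 1, and $\|g_k\|\ge\epsilon_k$ by Part 4.

For the last assertion, mollify $f$, which preserves its bounds. The errors in the values and gradients at $x_0,\dots,x_N$ tend to zero with the mollification radius. Remove them by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. For a small radius this correction has $C^2$ norm at most $1$. Finally, add a mollification of half the squared distance from a sufficiently large ball. The result is smooth, has bounded level sets and has the same data at $x_0,\dots,x_N$. The constants $L$ and $\Delta$ increase by amounts independent of $N$. \hfill$\blacksquare$

\subsection*{Mathematical Proofs of the Two Complements}

\begin{theorem}
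Let $m=1$ and let (B1) and (B2) hold. For $0<\epsilon\le1$, Algorithm 1 reaches $\|g_k\|\le\epsilon$ within $C\epsilon^{-7/2}$ iterations, where $C$ depends only on $L,\Delta,h_\pm,\sigma_1,\sigma_2$.
\end{theorem}

\noindent{\it Proof.} Suppose $\gamma_k>\epsilon$ for all $k<N$, and write $k'=(k+1)\bmod N$. We claim that
\[
q_{k'}\,z_k^Ts_k\ge c\min\{\epsilon^2\delta_k,\epsilon^6\}\qquad(k<N)
\]
for a constant $c>0$. If $q_{k'}\ge h_-\epsilon^2/4$, which includes the case $k'=0$, this follows from Eq.\ 5.1.

Otherwise Eq.\ 2.3 gives $\|V_kg_{k+1}\|<\epsilon/2$. We have $V_kg_{k+1}=g_{k+1}-\alpha z_k$ with $\alpha=g_{k+1}^Ts_k/z_k^Ts_k$. Since $-\delta_k\le g_{k+1}^Ts_k\le z_k^Ts_k$, Eq.\ 5.1 gives $|\alpha|\le1/(1-\sigma_2)$. Hence $\|z_k\|\ge(1-\sigma_2)\epsilon/2$. By Eq.\ 5.3, both $q_{k'}$ and $z_k^Ts_k\ge h_-\|z_k\|^2/\phi_k$ are at least a constant times $\epsilon^3$. This proves the claim.

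Put $t_k=\delta_k\epsilon^{-7/2}$, and let $\bar t$ be the mean of $t_0,\dots,t_{N-1}$. Eqs.\ 5.3 and 5.4, the claim and the arithmetic--geometric mean inequality give
\[
1\le\prod_{k<N}Ct_k(1+t_k)\le\big(C\bar t(1+\bar t)\big)^N.
\]
So $\bar t$ is bounded below by a positive constant. By Eq.\ 5.1, $N\bar t\,\epsilon^{7/2}\le\Delta/\sigma_1$. \hfill$\blacksquare$

\begin{theorem}
Let $n=2$. For all $m$, $H_0$, $\sigma_1$ and $\sigma_2$, there are a bounded $C^\infty$ function, each of whose derivatives is bounded, and a run of Algorithm 1 on it with $\|g_k\|=1$ for every odd $k$.
\end{theorem}

\noindent{\it Proof.} We use the planar conjugacy argument of \cite{powell84,dai,diao}. Prescribe $\gamma_k=1$ for odd $k$ and $\gamma_k=c2^{-k}$ for even $k$, with $c>0$ small. Take $\|s_k\|=1$ and $g_{k+1}\perp s_k$. Then Eq.\ 2.2 holds, $z_k^Ts_k=\delta_k+\gamma_k$, and only the sign of $g_{k+1}$ remains free.

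The relation $H_{k+1}z_k=s_k$ gives $s_{k+1}\perp z_k$. Since $s_{k+1}$ is a descent direction, it is a positive multiple of
\[
(z_k^Tg_{k+1})s_k-(z_k^Ts_k)g_{k+1}.
\]
For even $k$ we have $z_k=g_{k+1}+O(\gamma_k)$. For either sign of $g_{k+1}$, this gives $s_{k+1}=s_k+O(\gamma_k)$ and $\delta_k+\delta_{k+1}=O(\gamma_k)$.

For odd $k$, choose the sign so that $g_{k+1}/\gamma_{k+1}=-g_k+O(\gamma_{k-1})$. Then $z_k=s_k-g_k+O(\gamma_{k-1})$, and $s_{k+1}=(s_k+g_k)/\sqrt2+O(\gamma_{k-1})$. The path thus turns by about $\pi/4$ towards $g_k$.

Place the gradients with odd index alternately to the left and to the right of the path. The errors in the turning angles have sum $O(c)$, so $s_0^Ts_k\ge1/2$ for all $k$ when $c$ is small. The points $x_k$ are therefore at least $1/2$ apart, and the numbers $f_k=\sum_{l\ge k}\delta_l$ are bounded. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the open ball of radius $1/4$. Then
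\[
f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big)
\]
has the stated bounds and the prescribed gradients. Eq.\ 2.1 holds because $f_{k+1}=f_k+g_k^Ts_k$. \hfill$\blacksquare$

\end{document}
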